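\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theorembodyfont{\normalfont}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\id}{{\rm id}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cN}{{\cal N}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{On the Conjecture of Degli Esposti and Knauf\\ for the Unitary Form Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For times $t\le N$, Degli Esposti and Knauf expanded the diagonal contribution to the form
factor of $U(N)$ over the symmetric group $S_t$, and conjectured a bound on the terms with a
constant independent of $t$ and $N$. We show that the best constant lies between
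$\gamma\exp(\gamma t^2/N)$ and $\exp(t^2/N)$, with an absolute $\gamma>0$. So the conjecture
is false, and its bound holds precisely in the range $t=O(\sqrt N)$. It becomes true for all
$t\le N$ if $N^t$ is replaced by the falling factorial. We deduce that the moduli of all
terms but the leading one sum to $O(1/N)$, uniformly in $t\le N$.
\end{abstract}

\tableofcontents

\section{Introduction}

The {\em form factor} of the unitary group is
$K_N(t):=N^{-1}\langle|{\rm tr}(U^t)|^2\rangle$, the brackets denoting Haar expectation on
$U(N)$. Throughout we assume $1\le t\le N$, and then $K_N(t)=t/N$. Expanding the two traces
gives a sum over pairs of closed index sequences. In analogy with Berry's treatment of
periodic orbits \cite{Be}, Degli Esposti and Knauf \cite{DK} paired each sequence only with
its cyclic shifts. This leads to the {\em diagonal contribution}
$\frac tN\Delta_N^{\max}(t)$, with
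\[\Delta_N^{\max}(t):=\sum_{i_1,\ldots,i_t=1}^N
\Big\langle\prod_{k=1}^t|U_{i_ki_{k+1}}|^2\Big\rangle\qquad(i_{t+1}:=i_1).\]
Their analysis rests on the expansion
\begin{equation}\label{expansion}
\Delta_N^{\max}(t)=\sum_{\sigma\in S_t}F_N(\sigma),\qquad
F_N(\sigma):=\sum_{\pi\in S_t}V_N(\pi^{-1}\sigma)\,N^{|\pi\vee\sigma_+|}.
\end{equation}
Here $V_N$ is the Weingarten function, $\sigma_+:=\tau^{-1}\sigma\tau$ with
$\tau:=(1,2,\ldots,t)$, and $|\pi\vee\sigma_+|$ counts the orbits of the group generated by
$\pi$ and $\sigma_+$. In \cite{DK} the term $F_N(\sigma)$ is written
$\langle V_N,\hat p_\sigma\rangle$. We set
\begin{equation}\label{defC}
C_N(t):=\max_{\sigma\in S_t}\ N^{t-|\sigma\vee\sigma_+|}\,|F_N(\sigma)|.
\end{equation}
By Prop.~5.3 of \cite{DK}, for fixed $\sigma$ the quantity under the maximum tends to $0$ or
$1$ as $N\to\infty$. Their Conjecture~5.7, which is backed by an exact formula for single
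cycles and by numerical experiments, says that
\begin{equation}\label{conj}
\sup_{t\le N}C_N(t)<\infty .
\end{equation}
Their main theorem derives from (\ref{conj}) that $\Delta_N^{\max}(t)\to1$ when $t/N$ stays
in a certain closed interval not containing zero.

Berkolaiko \cite{Bk} later obtained $\Delta_N^{\max}(t)=1+O(1/N)$ for all $t\ge6$ from the
spectral gap of the matrix $(|U_{ij}|^2)$. His argument avoids (\ref{expansion}) and leaves
the conjecture open, and we know of no later decision. Oliveira and Novaes \cite{ON}
evaluated the sum for small $t$. Uniform bounds on $V_N$ itself, like the one of Collins
and Matsumoto \cite{CM} for $N>\sqrt6\,t^{7/4}$, do not capture the cancellations in
$F_N(\sigma)$.

We determine the growth of $C_N(t)$ up to the constant in the exponent. With
$(N)_t:=N(N-1)\cdots(N-t+1)$ and an absolute constant $\gamma>0$,
\begin{equation}\label{main}
\gamma\,e^{\gamma t^2/N}\ \le\ C_N(t)\ \le\ \frac{N^t}{(N)_t}\ \le\ e^{t^2/N}
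\qquad(1\le t\le N).
\end{equation}
Thus $C_N(t)$ stays bounded if and only if $t=O(\sqrt N)$. For $t$ proportional to $N$,
where the conjecture was to be applied, it grows exponentially in $N$.

The argument is divided as follows.

In {\bf Sect.~\ref{s2}} we view $F_N(\sigma)$ as a function of a directed graph. It obeys
a recursion under contracting and switching edges (Prop.~\ref{prop:rec}).

In {\bf Sect.~\ref{s3}} a suitable choice of the edge in this recursion gives the upper
bound in (\ref{main}), with an improvement for permutations having a long cycle
(Thm.~\ref{thm:upper}).

{\bf Sect.~\ref{s4}} shows that this corrected form of the conjecture suffices for the
termwise estimate intended in \cite{DK}. Together with a sharper count of derangements it
yields $\sum_{\sigma\ne\id}|F_N(\sigma)|=O(1/N)$ on the whole range $t\le N$
(Thm.~\ref{thm:abs}).

In {\bf Sect.~\ref{s5}} we construct the family of permutations on which the conjecture
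fails. Their graphs are stars with many loops at the leaves.

In {\bf Sect.~\ref{s6}} we compare these stars with graphs having a single vertex, with
errors that are exponentially small in the number of factors (Prop.~\ref{prop:products}).

The lower bound in (\ref{main}), our main result, is proved in {\bf Sect.~\ref{s7}} by
applying the maximum principle to a generating polynomial of the family
(Thm.~\ref{thm:main}).

\section{Generalities on Balanced Graphs}\label{s2}

We need two facts about the class function $V_N$. For $t\le N$ it is the inverse, in the
group algebra of $S_t$, of
\[\cN:=\sum_{\alpha\in S_t}N^{|\alpha|}\alpha,\]
where $|\alpha|$ is the number of cycles (\cite{DK}, Prop.~3.3). Secondly, see Samuel
\cite{Sam},
\begin{equation}\label{integration}
\Big\langle\prod_{x=1}^tU_{x,b_x}\overline U_{x,b'_x}\Big\rangle
=\sum_{\alpha\in S_t}V_N(\alpha)\prod_{x=1}^t\delta_{b_x,b'_{\alpha(x)}} .
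\end{equation}

By a {\em graph} we always mean a finite directed multigraph, loops allowed, in which
indegree and outdegree agree at each vertex. Their common value is the {\em degree}. We use
the following notation.
\begin{itemize}
\item An edge $x$ leads from its tail $x^-$ to its head $x^+$. The number of connected
components of $G$ is $c(G)$.
\item For a set $S$ of vertices, $\partial S$ consists of the edges with exactly one end in
$S$. As many edges enter $S$ as leave it, so $|\partial S|$ is even. A set $\partial S$
with two elements is a {\em $2$--cut}.
\item $G/x$ arises by contracting the edge $x$. A loop is contracted by deleting it.
\item For a permutation $\alpha$ of the edges, $G^\alpha$ is the graph in which $x$ leads
from $x^-$ to $\alpha(x)^+$. It has the same degrees as $G$, and
$(G^\alpha)^\beta=G^{\alpha\beta}$.
\item A vertex of degree one without a loop is called {\em thin}.
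\end{itemize}
If $G$ has $t\le N$ edges, numbered in any way, we set
\begin{equation}\label{defR}
R(G):=N^{t-c(G)}\sum_{\alpha\in S_t}V_N(\alpha)\,N^{c(G^\alpha)},
\end{equation}
with $R(G):=1$ for $t=0$. Vertices of degree zero do not influence $R(G)$.

For $\sigma\in S_t$ let $G_\sigma$ be the graph whose vertices are the cycles of
$\sigma_+$, the edge $x\in\{1,\ldots,t\}$ leading from the cycle containing $x$ to the one
containing $\sigma(x)$. Its degrees are the cycle lengths of $\sigma$, and
$c(G_\sigma^\alpha)=|\sigma\alpha\vee\sigma_+|$. Substituting $\pi=\sigma\alpha$ in
(\ref{expansion}) gives
\begin{equation}\label{FR}
F_N(\sigma)=N^{|\sigma\vee\sigma_+|-t}R(G_\sigma),\qquad
C_N(t)=\max_{\sigma\in S_t}|R(G_\sigma)|.
\end{equation}

\begin{lemma}\label{lem:thin}
If $G$ has a thin vertex, then $R(G)=0$. Moreover $R(G_\id)=F_N(\id)=1$, so that
$C_N(t)\ge1$.
\end{lemma}
\Proof By (\ref{integration}) the sum in (\ref{defR}) equals
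\[\sum_i\Big\langle\prod_{x=1}^tU_{x,i(x^-)}\overline U_{x,i(x^+)}\Big\rangle,\]
where $i$ runs over the maps from the vertex set to $\{1,\ldots,N\}$. At a vertex of degree
one, with outgoing edge $x$ and incoming edge $y$, the summation produces the factor
$\sum_jU_{xj}\overline U_{yj}=\delta_{xy}$. Both claims follow.\eop

The next formula is the orthogonality relation for $V_N$ (see \cite{Sam} and Prop.~2.2 of
\cite{CM}), transferred to graphs.

\begin{proposition}\label{prop:rec}
For every edge $x$ of a graph $G$ with at most $N$ edges,
\begin{equation}\label{rec}
R(G)=R(G/x)-\sum_{y\ne x}w_{xy}\,R\big(G^{(xy)}\big),\qquad
w_{xy}:=N^{c(G^{(xy)})-c(G)-1}.
\end{equation}
Here $w_{xy}\le1/N$ unless $\{x,y\}$ is a $2$--cut, and $w_{xy}=1/N^2$ if $x$ and $y$ lie in
different components.
\end{proposition}
\Proof
$\bullet$ Let $\cN'$ and $V_N'$ be the analogues of $\cN$ and $V_N$ for the permutations of
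the edges other than $x$. A permutation not fixing $x$ is uniquely of the form $(xy)\alpha$
with $\alpha(x)=x$, and has one cycle less than $\alpha$. Hence
\begin{equation}\label{jucys}
\cN=(N+J)\,\cN'\qquad\mbox{with}\qquad J:=\sum_{y\ne x}(xy).
\end{equation}
As $\cN$ is central, $(N+J)V_N=V'_N$. To this identity we apply the linear functional
$\alpha\mapsto N^{t-1-c(G)+c(G^\alpha)}$. Since $c(G^\alpha)=c((G/x)^\alpha)$ if
$\alpha(x)=x$, the result is (\ref{rec}).

$\bullet$ If $c(G^{(xy)})>c(G)$, some component $S$ of $G^{(xy)}$ is not a union of
components of $G$. In $G$ we then have $\emptyset\ne\partial S\subseteq\{x,y\}$, and by
parity $\partial S=\{x,y\}$.

$\bullet$ Again by parity, removing one edge from a component leaves it connected. So
switching edges from two different components merges these components.\eop

\begin{example}\label{ex:loops}
For one vertex with $m$ loops all $G^{(xy)}$ equal $G$. So (\ref{rec}) gives
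\[R(G)=\beta_m:=\prod_{l=0}^{m-1}\Big(1+\frac lN\Big)^{-1}
\le\exp\Big(-\frac{m(m-1)}{4N}\Big)\qquad(m\le N),\]
in agreement with Cor.~5.6 of \cite{DK}.
\end{example}

\section{Cuts and the Upper Bound}\label{s3}

Only $2$--cuts produce large weights in (\ref{rec}). They can be avoided by an argument
familiar from the theory of minimally edge--connected graphs, compare Mader \cite{Ma}.

\begin{lemma}\label{lem:edge}
Let $G$ have no thin vertex, and let $\rho$ be a vertex such that not all edges are loops at
$\rho$. Then some edge is neither a loop at $\rho$ nor contained in a $2$--cut.
\end{lemma}
\Proof This is clear if there is no $2$--cut. Otherwise choose $S$ minimal under inclusion
with $|\partial S|=2$ and $\rho\notin S$. Some edge $x$ has both ends in $S$, since otherwise
$S$ would contain a thin vertex. This edge is not a loop at $\rho$.

Suppose that $x\in\partial S'$ with $|\partial S'|=2$. Then $S_1:=S\cap S'$ and
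$S_2:=S\setminus S'$ are proper subsets of $S$ with $x\in\partial S_1\cap\partial S_2$. By
minimality and parity $|\partial S_1|,|\partial S_2|\ge4$. This contradicts
$|\partial S_1|+|\partial S_2|\le|\partial S|+2|\partial S'|=6$.\eop

\begin{theorem}\label{thm:upper}
Let $0\le m\le t\le N$. If $G$ has at most $t$ edges and a vertex of degree at least $m$,
then
\[|R(G)|\le B(m,t):=\beta_m\prod_{l=m}^{t-1}\Big(1-\frac lN\Big)^{-1}.\]
In particular, if $m$ is the length of the longest cycle of $\sigma\in S_t$,
\begin{equation}\label{corrected}
|F_N(\sigma)|\ \le\ \frac{N^{|\sigma\vee\sigma_+|}}{(N)_t}\prod_{l=0}^{m-1}\frac{N-l}{N+l}
\ \le\ \frac{N^{|\sigma\vee\sigma_+|}}{(N)_t}.
\end{equation}
\end{theorem}
\Proof Fix $m$, and let $M_t$ be the maximum of $|R|$ over the graphs in question. Up to
vertices of degree zero there are finitely many. By Example~\ref{ex:loops}, $M_m=\beta_m$.

For $t>m$ let $G$ attain $M_t$, and let $\rho$ have degree at least $m$. If $G$ has a thin
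vertex, or only loops at $\rho$, then $M_t\le\beta_m$. Otherwise we use (\ref{rec}) with the
edge $x$ of Lemma~\ref{lem:edge}. As $x$ is not a loop at $\rho$, contracting it does not
lower the degree of $\rho$. Therefore
\[M_t\le M_{t-1}+\frac{t-1}N\,M_t,\]
and the bound follows by induction on $t$. By (\ref{FR}) it implies (\ref{corrected}).\eop

For circular permutations the first inequality in (\ref{corrected}) is an equality.

Since $-\int_0^s\log(1-u)\,du=s+(1-s)\log(1-s)\le s^2$ for $0\le s\le1$, we have
\begin{equation}\label{falling}
N^t/(N)_t\le e^{t^2/N}\qquad(0\le t\le N).
\end{equation}
This completes the upper bound in (\ref{main}). Using (\ref{falling}) with $N-m$ in place of
$N$, we also get for $m\le N/2$ and $m\le T\le N$
\begin{equation}\label{Bbound}
B(m,T)=\beta_m\Big(\frac N{N-m}\Big)^{T-m}\frac{(N-m)^{T-m}}{(N-m)_{T-m}}
\le\beta_m\,e^{2(T-m)T/N}.
\end{equation}

\section{Derangements and Absolute Convergence}\label{s4}

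This section is not needed for the lower bound.

If $\sigma\ne\id$ has a fixed point, there is an $x$ (mod $t$) with $\sigma(x)\ne x$ and
$\sigma(x+1)=x+1$. Then $\{x\}$ is a thin vertex of $G_\sigma$, and we recover the fact that
$F_N(\sigma)=0$ (\cite{DK}, Prop.~6.2). So we consider the sets $D_t(k)$ of fixed point free
$\sigma\in S_t$ with $|\sigma\vee\sigma_+|=k$. They are empty for $k>t/2$.

The estimate of $|D_t(k)|$ in Prop.~6.3 of \cite{DK} gains one power of $t$ for each
additional orbit. Starting from the same transition matrices, we gain two.

\begin{proposition}\label{prop:count}
There is a constant $C_0\ge1$ with $|D_t(k)|\le t!\,(C_0/t^2)^{k-1}$ for all $t,k\ge1$.
\end{proposition}
\Proof We may assume $2\le k\le t/2$.
\begin{itemize}
\item For $\sigma\in D_t(k)$ label the $k$ orbits by $1,\ldots,k$, giving the label $k$ to a
largest one. There are at least $(k-1)!$ ways to do so. Each yields a cyclic word
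$(i_1,\ldots,i_t)$, with $i_x$ the label of the orbit of $x$. The orbit sizes $b_l$ satisfy
$2\le b_l\le t/2$ for $l<k$.

The word is invariant under $\sigma$ and $\sigma_+$, so $\sigma$ preserves each of the sets
$\{x\mid(i_{x-1},i_x)=(l,m)\}$. Their cardinalities $a_{lm}$ are different from $1$, and a
given word comes from at most $\prod_{l,m}a_{lm}!$ permutations.

\item A word is determined by $i_t$ and by the ordered lists of successors of each letter.
So at most $k\prod_lb_l!/\prod_{l,m}a_{lm}!$ words have the matrix $(a_{lm})$. The row sums
and the column sums of this matrix are the $b_l$, whose total is $t$. Hence its last row is
determined by the other rows.

\item Put $s:=t+15k$. By (\ref{falling}),
$b_k!\le t!\,(e/t)^{t-b_k}\le t!\,e^{15k}(e/s)^{t-b_k}$. Let $\nu(b)$ be the number of
possible rows with sum $b$. As $t-b_k=\sum_{l<k}b_l$, we obtain
\begin{equation}\label{Dtk}
|D_t(k)|\le t!\,\frac{k\,e^{15k}}{(k-1)!}
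\Big(\sum_{2\le b\le t/2}\nu(b)\,b!\,(e/s)^b\Big)^{k-1}.
\end{equation}

\item $\nu(b)$ is at most the coefficient of $z^b$ in $(1+z^2/(1-z))^k-1$. So
$\nu(b)\le z^{-b}\,4kz^2e^{4kz^2}$ for $0<z\le3/4$. We choose $z:=3b/(2s)$, for which
$4kz^2\le3b/10$. With $b!\le e\sqrt b\,(b/e)^b$ this gives
\[\nu(b)\,b!\,(e/s)^b\le\frac{9ek}{t^2}\,b^{5/2}\big(\tfrac23e^{3/10}\big)^b .\]
As $\frac23e^{3/10}<1$, the sum in (\ref{Dtk}) is at most a constant times $k/t^2$. The claim
follows, since $k^{k-1}/(k-1)!\le e^k$ and $ke^{16k}\le e^{34(k-1)}$.\hfill$\Box$
\end{itemize}

\begin{theorem}\label{thm:abs}
Uniformly in $1\le t\le N$,
\[\Sigma_N(t):=\sum_{\sigma\in S_t\setminus\{\id\}}|F_N(\sigma)|=O(1/N).\]
\end{theorem}
\Proof We may assume that $t\ge2$ and that $N$ is large. By (\ref{corrected}) and
Prop.~\ref{prop:count},
\begin{equation}\label{byk}
\sum_{\sigma\in D_t(k)}|F_N(\sigma)|\le N\binom Nt^{-1}\Big(\frac{C_0N}{t^2}\Big)^{k-1}.
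\end{equation}
\begin{itemize}
\item If $t^2\le2C_0N$, we sum over $k\le t/2$ and use $\binom Nt\ge(N/t)^t$:
\[\Sigma_N(t)\le2N\Big(\frac tN\Big)^t\Big(\frac{2C_0N}{t^2}\Big)^{t/2-1}
=\frac{2t^2}N\Big(\frac{2C_0}N\Big)^{t/2-1}=O(1/N).\]
\item If $t^2>2C_0N$ and $t\le N-2$, then $\Sigma_N(t)\le2N\binom Nt^{-1}\le4/(N-1)$.
\item If $t\ge N-1$, the terms (\ref{byk}) with $k\ge3$ sum to $O(1/N)$. For $k\le2$,
(\ref{corrected}) gives $|F_N(\sigma)|\le N^2e^{-m(m-1)/N}/t!$. So the permutations with
$m>m_0:=N^{2/3}$ contribute $O(1/N)$.

In a uniform random permutation the length of the cycle through a given point is uniformly
distributed. Exposing nine cycles in succession, we see that the proportion of permutations
with $m\le m_0$ is at most $(m_0/(t-9m_0))^9=O(N^{-3})$. So these contribute $O(1/N)$,
too.\hfill$\Box$
\end{itemize}
The uniform order $1/N$ cannot be improved, since $\Sigma_N(2)=1/(N+1)$.

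\section{A Family of Stars}\label{s5}

From now on graphs have a distinguished vertex, the {\em root}, and other vertices of degree
zero are discarded. The {\em product} of two graphs is formed by identifying their roots. Its
neutral element $1$ is the bare root, and
\begin{equation}\label{cprod}
c(GH)=c(G)+c(H)-1.
\end{equation}
Formal linear combinations of graphs form a commutative algebra. We extend $R$ linearly to
combinations of graphs with at most $N$ edges. Three kinds of graphs will be used:
\begin{itemize}
\item $o$ is a loop at the root. So $R(o^m)=\beta_m$.
\item $v_j$ consists of the bare root and a second vertex with $j$ loops. So $v_0=1$.
\item The {\em leaf} $\Lambda_j$, $j\ge1$, consists of the root and a second vertex with
$j-1$ loops, joined by one edge in each direction. It has $j+1$ edges, and its second vertex
has degree $j$.
\end{itemize}
For $d\ge2$ the graphs
\[A:=\Lambda_{d-1}\Lambda_d\,v_{d-1}\qquad\mbox{and}\qquad I:=v_d^3\]
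both have $3d$ edges. Given $t=3dQ+r$ with integers $Q\ge1$ and $r\ge0$, we consider the
graphs with $t$ edges
\begin{equation}\label{Gk}
G_k:=o^rA^kI^{Q-k}\qquad(k=0,\ldots,Q).
\end{equation}
Not every graph is of the form $G_\sigma$. This is the reason for using leaves of two
different sizes.

\begin{proposition}\label{prop:real}
For $1\le k\le Q$ there is a $\sigma\in S_t$ such that $G_\sigma$ is isomorphic to $G_k$.
\end{proposition}
\Proof Let $E_u$ be the set of edges with tail $u$. It suffices to find permutations $\sigma$
and $\tau$ of the edges such that
\begin{enumerate}
\item[(i)] $\sigma(x)^-=x^+$ for all $x$,
\item[(ii)] $\tau$ maps each $E_u$ onto a cycle of $\sigma$,
\item[(iii)] $\tau$ is circular.
\end{enumerate}
Indeed, after numbering the edges along $\tau$, the cycles of $\sigma_+$ are the sets $E_u$,
and (i) identifies the graph with $G_\sigma$.
\begin{itemize}
\item We begin with the component $o^r(\Lambda_{d-1}\Lambda_d)^k$ of the root. The root has
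degree $2k+r$, and there are $k$ further vertices of each of the degrees $d$ and $d-1$.

We decompose the edges into closed trails of just these lengths. Each $\Lambda_{d-1}$ is a
trail of length $d$. The loops of each $\Lambda_d$ form a trail of length $d-1$. The
remaining $2k+r$ edges form one trail through the root. Let $\sigma$ have these trails as its
cycles. Then (i) holds, and permutations $\tau$ with (ii) exist.

\item Choose such a $\tau$ with as few cycles as possible. If $x,y\in E_u$ were in different
cycles of $\tau$, then $\tau\cdot(xy)$ would satisfy (ii) with fewer cycles. So each $E_u$,
and with it each cycle $\tau(E_u)$ of $\sigma$, lies in one cycle of $\tau$. As the graph is
connected, (iii) follows.

\item The other components are vertices $u'$ with $d-1$ or $d$ loops, and we add them one at
a time. Let $E_{u'}$ be a new cycle of $\sigma$. Choose an old vertex $u$ of the same degree
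and a bijection $\iota:E_u\to E_{u'}$. For $x\in E_u$ replace the step $x\mapsto\tau(x)$ by
$x\mapsto\iota(x)\mapsto\tau(x)$. This preserves (i)--(iii).\hfill$\Box$
\end{itemize}

For $G_0$ we need a lower bound instead.

\begin{lemma}\label{lem:pos}
If all $t\le N$ edges of $G$ are loops, and all degrees are at most $s$, then
$R(G)\ge\exp\big(-\frac{st}{2N}-\frac12\big)$.
\end{lemma}
\Proof Colour the vertices independently and uniformly with $N$ colours, and give each loop
the colour of its vertex. Then $\phi(\alpha):=N^{c(G^\alpha)-c(G)}$ is the probability that
$\alpha$ preserves the colours of the edges. Being an average of indicator functions of
subgroups, $\phi$ is positive definite with $\phi(\id)=1$. So it defines a state on the group
algebra.

Iterating (\ref{jucys}) gives Jucys' factorization \cite{Ju},
\[N^tV_N=\prod_{x=1}^t(1+J_x/N)^{-1},\qquad J_x:=\sum_{y<x}(xy).\]
The $J_x$ are commuting self--adjoint elements of norm less than $N$. By
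$(1+u)^{-1}\ge e^{-u}$ for $u>-1$ and Jensen's inequality,
\[R(G)=\phi(N^tV_N)\ge\exp\Big(-\frac1N\sum_{y<x}\phi\big((xy)\big)\Big).\]
At most $st/2$ of the terms in the last sum equal $1$, and the others equal $1/N$.\eop

\begin{remark}
The following heuristic is not used in the proofs, but explains the construction. In
(\ref{rec}) a leaf is either contracted into the root or cut off, so that $\Lambda_d$ behaves
roughly like $o^d-1$. This suggests
\[R(\Lambda_d^k)\approx(-1)^k\sum_j\binom kj(-1)^je^{-j^2/(2n)},\qquad n:=N/d^2.\]
The sum equals $1$ for $k=0$ and is small for $1\le k\ll n$. But it is an entire function of
$k$ of order zero. By Wiman's theorem a nonconstant function of that kind is unbounded on
every ray. Sect.~\ref{s7} contains a quantitative form of this argument.
\end{remark}

\section{Products of Small Elements}\label{s6}

We fix $d\ge2$ and set $n:=N/d^2$. The {\em elementary differences} and their {\em costs at
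level} $T\le N$ are, for $j\ge1$,
\[\begin{array}{lll}
o-1&\quad\mbox{with cost}\quad&T/N,\\
v_j-v_{j-1}&\quad\mbox{with cost}&j/N,\\
\Lambda_j-o^j+o\,v_j&\quad\mbox{with cost}&T/N.
\end{array}\]
For $\eta>0$ we call a linear combination $X$ of graphs {\em $\eta$--small at level $T$} if
\begin{itemize}
\item the moduli of its coefficients sum to at most $5$, and
\item $X=\sum_i\pm H_iD_i$ with graphs $H_i$ and elementary differences $D_i$ of total cost
at most $\eta$, where no graph in any $H_iD_i$ has more than $3d$ edges.
\end{itemize}

\begin{lemma}\label{lem:small}
Let $X_p$ be $\eta_p$--small at level $T\le N$, for $p=1,\ldots,l$. If the graph $G$ has at
most $T-3dl$ edges and its root has degree at least $m$, then
\[|R(GX_1\cdots X_l)|\le B(m,T)\prod_{p=1}^l5\sqrt{\eta_p}.\]
\end{lemma}
\Proof We use induction on $l$. If $l=0$, or if all $\eta_p\ge1$, the claim follows from
Thm.~\ref{thm:upper}. So let $\eta_1=\min_p\eta_p<1$, and consider a summand $HD$ of $X_1$,
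of cost $\kappa$.
\begin{itemize}
\item Let $D^\circ$ be the first graph in $D$, that is $o$, $v_j$ or $\Lambda_j$. In the first
two cases let $x$ be a loop of $D^\circ$. It lies in no $2$--cut. In the third case let $x$ be
the edge leaving the root. In any product with another graph, the only $2$--cut containing $x$
is $\{x,x'\}$, with $x'$ the opposite edge. Switching $x$ and $x'$ turns $\Lambda_j$ into
$o\,v_j$, with weight $w_{xx'}=1$, and $\Lambda_j/x=o^j$.

So for every graph $P$ for which $D^\circ P$ has at most $T$ edges, (\ref{rec}) reads
\begin{equation}\label{DP}
R(DP)=-\sum_yw_{xy}\,R\big((D^\circ P)^{(xy)}\big).
\end{equation}
The sum omits $y=x$, and in the third case also $y=x'$. All its weights are at most $1/N$. In
the second case $w_{xy}=1/N^2$ for all edges $y$ of $P$.

\item We apply (\ref{DP}) to the graphs in the expansion of $HGX_2\cdots X_l$. By
(\ref{cprod}), $w_{xy}$ does not depend on the factors containing neither $x$ nor $y$. So the
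expansion of these factors can be undone.

The edges $y$ of $D^\circ HG$ give multiples of terms $R(G'X_2\cdots X_l)$, with coefficients
of total modulus at most $\kappa$. In the second case this uses $(j-1)/N+T/N^2\le j/N$.

The edges $y$ of the graphs occurring in $X_p$, $p\ge2$, give multiples of terms
$R(G''\prod_{q\ne1,p}X_q)$. Summed over all $p$, their coefficients have total modulus at most
$5\cdot3dl/N$, and in the second case at most $5\cdot3dl/N^2$. This is at most $5\kappa$.

\item Switching preserves degrees, so the roots of $G'$ and $G''$ have degree at least $m$.
These graphs have at most $T-3d(l-1)$ and $T-3d(l-2)$ edges, respectively, and the induction
hypothesis applies. Summing over the summands of $X_1$ and using $\eta_p\ge\eta_1$, we get the
asserted bound multiplied by
\[\frac{\eta_1}{5\sqrt{\eta_1}}+\frac{5\eta_1}{25\eta_1}\le\frac25 .\]
This completes the induction.\hfill$\Box$
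\end{itemize}

We apply the lemma to $A$ and to
\[Y:=I-1,\qquad Z:=A-A_0,\qquad\mbox{where}\quad A_0:=(o^{d-1}-1)(o^d-1).\]

\begin{proposition}\label{prop:products}
Let $m,a,b\ge0$ be integers with $m\le N/2$ and $m+3d(a+b)\le t\le N$. Set $T_0:=m+3da$ and
$\vep:=15\,n^{-1/2}e^{12dt/N}$. Then
\begin{eqnarray}
|R(o^mZ^aY^b)|&\le&\beta_m\Big[5\sqrt{6T_0/N+4/n}\ e^{6dT_0/N}\Big]^a\vep^b,\label{Zest}\\
|R(o^mA^aY^b)|&\le&\Big[5\sqrt{6dT_0/N}\ e^{6dT_0/N}\Big]^a\vep^b.\label{Aest}
\end{eqnarray}
\end{proposition}
\Proof The case $a=b=0$ is Example~\ref{ex:loops}. Otherwise we work at the level
$T:=T_0+3db\ge3d$.
\begin{itemize}
\item For $j\le d$ the telescoping sum for $v_j-1$ has cost at most $1/n$. So
$Y=(v_d^2+v_d+1)(v_d-1)$ is $3/n$--small. Next,
\[\Lambda_j-o^j+1=(\Lambda_j-o^j+o\,v_j)-o\,(v_j-1)-(o-1)\]
has cost at most $2T/N+1/n$. Therefore
\begin{eqnarray*}
Z&=&\Lambda_{d-1}\Lambda_d(v_{d-1}-1)+\Lambda_{d-1}(\Lambda_d-o^d+1)\\
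&&+\ (o^d-1)(\Lambda_{d-1}-o^{d-1}+1)
\end{eqnarray*}
is $(6T/N+4/n)$--small. Finally $A_0=(o^d-1)\sum_{i=0}^{d-2}o^i(o-1)$ has cost $2(d-1)T/N$.
As $dT/N\ge3/n$, the graph $A=Z+A_0$ is $6dT/N$--small.

\item We insert these values in Lemma~\ref{lem:small}. Since
\[(T-m)T=3daT_0+9d^2ab+3dbT\le3daT_0+6dbt,\]
(\ref{Bbound}) gives $B(m,T)\le\beta_m\,e^{6daT_0/N}e^{12dbt/N}$. If $a\ge1$, replacing $T$
by $T_0$ in the $a$ square roots loses at most the factor
$(T/T_0)^{a/2}\le(1+b/a)^{a/2}\le e^{b/2}$. As $5\sqrt{3e}<15$, both estimates
follow.\hfill$\Box$
\end{itemize}

\section{The Lower Bound}\label{s7}

We can now prove the remaining inequality in (\ref{main}).

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that
\[C_N(t)\ge\gamma\exp(\gamma t^2/N)\qquad\mbox{for all }1\le t\le N.\]
In particular Conjecture~5.7 of \cite{DK} is false.
\end{theorem}
\Proof We fix three absolute constants. First, $\delta:=10^{-4}$. Then $\lambda>1$ is chosen
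so large that
\begin{equation}\label{lambda}
\frac{2(\Gamma+1)}{\sqrt\lambda}\le\frac\delta{40}\qquad\mbox{for}\quad
\Gamma:=3+2\log^2(3\lambda),
\end{equation}
and finally $L\ge12\lambda$ so large that
\begin{equation}\label{L}
5\sqrt{40\lambda/L}\ e^{36\lambda}\le1/\lambda .
\end{equation}
Given $t\le N$, we set $d:=\lceil LN/t\rceil$ and $n:=N/d^2$. Then
\[d\ge L\ge12,\qquad L\le\frac{dt}N\le2L,\qquad n\ge\frac{t^2}{4L^2N}.\]
As $C_N(t)\ge1$, it suffices to show $\log C_N(t)\ge\delta n/50$ whenever $n$ exceeds an
absolute constant. In particular we assume $n\ge L$.

Write $t=3dQ+r$ with $0\le r<3d$, and put $K:=\lfloor\lambda n\rfloor$. Since $t/(3d)$ lies
between $Ln/3$ and $2Ln/3$, we have $K\le Q\le Ln$. The number $\vep$ of
Prop.~\ref{prop:products} is $O(n^{-1/2})$, so that
\begin{equation}\label{eps}
(1+2\vep)^Q=e^{O(\sqrt n)}.
\end{equation}
As in the symmetrization method of Minsky and Papert \cite{MP}, we encode the family
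(\ref{Gk}) in a polynomial of one variable:
\begin{eqnarray*}
g(z)&:=&\sum_{k=0}^K\binom Kkz^k(1-z)^{K-k}R(G_k)\\
&=&R\Big(o^rI^{Q-K}\big(zA+(1-z)I\big)^K\Big).
\end{eqnarray*}
\begin{itemize}
\item {\em The value at zero.} $G_0$ has only loops, and its degrees are at most $3d$. By
Lemma~\ref{lem:pos},
\begin{equation}\label{g0}
g(0)=R(G_0)\ge e^{-3L-1}.
\end{equation}

\item {\em The unit disk.} With $X:=A_0-1=o^{2d-1}-o^d-o^{d-1}$ we have $I=1+Y$ and
$zA+(1-z)I=1+zX+zZ+(1-z)Y$. So for $|z|\le1$
\[|g(z)|\le\sum_{\substack{j+a\le K\\ j+a+b\le Q}}
\binom Kj\binom Ka\binom Qb\,2^b\,\big|R(o^rX^jZ^aY^b)\big|.\]
Here $o^rX^j$ is a sum of $3^j$ terms $\pm o^m$ with $(d-1)j\le m\le r+3dj$. For each of them
$m+3d(a+b)\le t$, and
\[m\le T_0\le r+3dK\le6\lambda N/d\le N/2 .\]
By (\ref{L}) the square bracket in (\ref{Zest}) is at most $1/\lambda$. Moreover
$m(m-1)\ge d^2j^2/2$, so that $\beta_m\le e^{-j^2/(8n)}$. Hence
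\[|g(z)|\le(1+1/\lambda)^K(1+2\vep)^Q\sum_{j\ge0}\frac{n^j}{j!}\,(3\lambda)^je^{-j^2/(8n)}.\]
As $j\log(3\lambda)-j^2/(8n)\le2n\log^2(3\lambda)$, we conclude from (\ref{eps}) that for
large $n$
\begin{equation}\label{disk}
|g(z)|\le e^{\Gamma n}\qquad(|z|\le1).
\end{equation}

\item {\em The unit interval.} Set
\[M_0:=\max\{1,|R(G_1)|,\ldots,|R(G_K)|\},\qquad M:=M_0(1+\vep)^Q.\]
By Prop.~\ref{prop:real}, $M_0\le C_N(t)$.

For $0\le k\le\delta n$ we expand $G_k=o^rA^k(1+Y)^{Q-k}$ and use (\ref{Aest}). If $k\ge1$,
then $T_0\le6dk$, and the square bracket is at most $30\sqrt\delta\,e^{36\delta}<1/e$. Thus
$|R(G_k)|\le Me^{-k}$ for $0\le k\le\delta n$. For the other $k\le K$ we have
$|R(G_k)|\le M$. In particular
\begin{equation}\label{interval}
|g(z)|\le M\qquad(0\le z\le1).
\end{equation}
Also $|R(G_k)|\le M(e^{-k}+e^{k-\delta n})$ for all $k\le K$, so that on $[0,1]$
\[|g(z)|\le M\big(e^{-(1-1/e)Kz}+e^{(e-1)Kz-\delta n}\big).\]
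The number $z_0:=\delta n/(5K)$ satisfies $(1+\lambda)z_0\le1$, and we obtain
\begin{equation}\label{dip}
|g(z)|\le2M\,e^{-\delta n/10}\qquad(z_0\le z\le2z_0).
\end{equation}

\item {\em The maximum principle.} For $s>0$ and ${\rm Im}\,\zeta>0$ let $\pi\omega_s(\zeta)$
be the angle under which $[-s,s]$ is seen from $\zeta$. The function $\omega_s$ is harmonic
with values in $[0,1]$. Its boundary values are $1$ on $(-s,s)$ and $0$ outside $[-s,s]$, and
it equals $1/2$ for $|\zeta|=s$.

We claim that on the half disk $|\zeta|<\sqrt\lambda$, ${\rm Im}\,\zeta>0$,
\begin{eqnarray}
\log\big|g\big(z_0(1+\zeta^2)\big)\big|&\le&\log(2M)-\frac{\delta n}{10}\,\omega_1(\zeta)
\nonumber\\
&&+\ 2(\Gamma+1)\,n\,\big(1-\omega_{\sqrt\lambda}(\zeta)\big).\label{major}
\end{eqnarray}
On the boundary this holds by (\ref{dip}) for real $|\zeta|<1$, by (\ref{interval}) for real
$1<|\zeta|<\sqrt\lambda$, and by (\ref{disk}) and $M\ge1$ on the semicircle. The left side is
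subharmonic and bounded above, and the right side is harmonic and bounded. So the four
remaining boundary points do not matter (see Ransford \cite{Ra}, Sect.~3.6), and
(\ref{major}) follows.

\item {\em Conclusion.} We evaluate (\ref{major}) at $\zeta={\rm i}$. There $\omega_1=1/2$ and
$1-\omega_{\sqrt\lambda}=\frac2\pi\arctan(1/\sqrt\lambda)\le1/\sqrt\lambda$. By (\ref{g0}) and
(\ref{lambda}),
\[-3L-1\le\log(2M)-\frac{\delta n}{20}+\frac{\delta n}{40}.\]
With (\ref{eps}) this gives $\log C_N(t)\ge\log M_0\ge\delta n/40-O(\sqrt n)$, which is at
least $\delta n/50$ for large $n$.\hfill$\Box$
\end{itemize}

\begin{remark}
For large $t^2/N$ the proof shows that one of the graphs $G_1,\ldots,G_K$ realizes the lower
bound, but it does not say which. The constant $\gamma$ it provides is extremely small, and we
have not determined the optimal constant in the exponent.
\end{remark}

\end{document}
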